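# *One Bound, Many Solvers*: The KLUB Controls Deterministic Diffusion Sampling on Regular Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

*Align Your Steps* chooses the sampling schedule of a diffusion model by minimizing the KLUB, a Girsanov bound on the error of a stochastic solver. The resulting schedules also improve deterministic solvers, to which Girsanov's theorem does not apply. We prove a guarantee for this transfer. Take any data distribution with a finite second moment, the ideal denoiser, exact initialization and a positive final noise level. Then the total variation error of DDIM, Heun's method, DPM-Solver++(2M) and a general class of related solvers is at most $C(\bar K+R)$. Here $\bar K$ is the KLUB with its integrand evaluated at the end of each step, computed on the schedule extended by a margin at both ends. The term $R$ measures the roughness of the schedule and does not involve the data. The constant depends on neither the data nor the dimension. The bound is linear in $\bar K$, whereas Girsanov's theorem gives only a square root. It also holds for first-order stochastic solvers between DDIM and Stochastic DDIM. For small $R$ we prove the finer bound $C(\bar K+\sqrt{\bar KR})$ and show that DDIM attains each of its terms. The results extend to learned denoisers, under Jacobian conditions on the error in the deterministic case.

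## 1 Introduction

A diffusion sampler consists of a denoiser, a solver, and a schedule of noise levels. Sabour, Fidler and Kreis (2024) showed that fitting the schedule to the dataset improves samples considerably. Their method, Align Your Steps (AYS), minimizes the Kullback–Leibler upper bound (KLUB). This is the divergence between the path laws of the generative SDE and its discretization, and it can be estimated from noised training data.

Their work leaves two gaps. First, the KLUB compares paths, while the quantity of interest is the error of the output. Second, the derivation requires injected noise. The path laws of an ODE and its discretization are in general mutually singular. Nevertheless, schedules optimized for Stochastic DDIM were found to improve DDIM and DPM-Solver++(2M). The authors left the treatment of Heun and Runge–Kutta solvers as future work.

Later theory has not closed these gaps. The bounds that follow a dataset's denoising error from one noise level to the next concern stochastic solvers (Reeves and Pfister, 2025; Wainwright, 2026). The general total variation bounds we know for deterministic solvers use global parameters, such as a dimension or a smoothness constant. Those parameters do not say where a particular dataset needs its steps.

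We show that, on regular schedules, an endpoint form of the KLUB of Stochastic DDIM bounds the output error of all these solvers. Lowering this one number therefore lowers a guarantee for every one of them.

**Contributions.** All results assume a finite second moment and measure the error at a positive final noise level. *(i)* For Runge–Kutta and data-prediction multistep solvers with bounded weights and ordered stages, we bound the total variation error linearly by the endpoint KLUB and a data-free roughness term (Theorem 3.2). *(ii)* We prove the same bound for first-order solvers, uniformly from DDIM to Stochastic DDIM (Theorem 3.3). *(iii)* We refine coarse schedules into explicit $N$-step schedules with a dataset-specific $O(1/N)$ guarantee for the ideal denoiser (Corollary 3.4). *(iv)* We show that both terms of the bound are necessary (Proposition 3.1 and Theorem 5.1).

## 2 Background

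**Forward process.** Let $X\in\mathbb R^d$ be the data, with $\mathbb E|X|^2<\infty$. Let $p_t$ be the law of $x_t=X+tZ$, where $Z$ is an independent standard Gaussian. The ideal denoiser is $D(x,t)=\mathbb E[X\mid x_t=x]$. Its error at signal-to-noise ratio (SNR) $\gamma=t^{-2}$ is
$$M(\gamma)=\mathbb E|X-D(x_t,t)|^2 .$$
This function is continuous and nonincreasing. The I-MMSE identity (Guo et al., 2005) states that $I(X;x_t)=\frac12\int_0^\gamma M$.

**Schedules and the KLUB.** We list a schedule in sampling order, $t_0>t_1>\dots>0$, and put
$$\tau_k=-\log t_k,\qquad h_k=\tau_{k+1}-\tau_k,\qquad \gamma_k=t_k^{-2}.$$
For the ideal denoiser, the AYS objective is
$$\mathrm{KLUB}=\sum_k\int_{t_{k+1}}^{t_k}\frac{\mathbb E|D(x_t,t)-D(x_{t_k},t_k)|^2}{t^3}\,dt=\frac12\sum_k\int_{\gamma_k}^{\gamma_{k+1}}\big(M(\gamma_k)-M(\gamma)\big)\,d\gamma ,$$
where $x_t$ and $x_{t_k}$ lie on one forward path. Evaluating the expectation at $t=t_{k+1}$ gives the *endpoint KLUB*
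$$\bar K=\sum_kK_k,\qquad K_k=\tfrac12(\gamma_{k+1}-\gamma_k)\big(M(\gamma_k)-M(\gamma_{k+1})\big).$$
Always $\mathrm{KLUB}\le\bar K$. For nondegenerate data their ratio tends to $1/2$ as the schedule is refined.

The sampler executes a consecutive part of the schedule, called the *run*, from $t_{\max}$ to $t_{\min}$. The remaining steps form the *margins*. They count towards $\bar K$ but are never executed. We start from $p_{t_{\max}}$ and write $\mathrm{Err}$ for the total variation (TV) distance between the output law and $p_{t_{\min}}$. Starting from $\mathcal N(0,t_{\max}^2I)$ adds at most $\sqrt{\mathbb E|X|^2}/(2t_{\max})$, by Pinsker's inequality.

**Deterministic solvers.** In the variables $y=x/t$ and $\rho=1/t$, the probability flow ODE is $dy/d\rho=D$. Let $\hat D$ be the denoiser used for sampling.

A *$(P,A)$-solver* visits levels $1/t_{\max}=\rho_0\le\dots\le\rho_n=1/t_{\min}$. Each step of the run consists of at most $P$ consecutive updates, and update $i$ belongs to step $k(i)$. The updates are
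$$y_{i+1}=y_i+\sum_{l=0}^{\min(P,i)}a_{il}\hat D_{i-l},\qquad \hat D_j=\hat D(y_j/\rho_j,1/\rho_j),\tag{1}$$
with deterministic weights satisfying
$$\sum_la_{il}=\Delta_i:=\rho_{i+1}-\rho_i,\qquad\sum_l|a_{il}|\le A\,h_{k(i)}\rho_i .$$

When steps are at most $1$ and neighboring steps have bounded ratios, this class contains the following solvers.

- DDIM (Song et al., 2021) has $a_{i0}=\Delta_i$.
- DPM-Solver++(2M) (Lu et al., 2022b) has $a_{i1}=-\Delta_ih_i/(2h_{i-1})$ and $a_{i0}=\Delta_i-a_{i1}$, after a first DDIM step.
- Consistent explicit Runge–Kutta methods for $dx/dt=(x-\hat D)/t$ qualify if their coefficients are bounded and their nodes (the row sums of the tableau) are nondecreasing in $[0,1]$. Indeed, each stage is linear in $x$ and the denoiser values, and is exact when those values coincide. This covers Heun's method (Karras et al., 2022) and DPM-Solver-2 (Lu et al., 2022a).

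## 3 Certifying Sampling Schedules

Sec. 3.1 uses Gaussian data to show that a linear bound needs a second term. Sec. 3.2 states the main results, and Sec. 3.3 turns them into schedules.

### 3.1 The Need for a Second Term

**Proposition 3.1** (Proof in App. A.7). *Let $X\sim\mathcal N(0,vI_d)$ with $0<v\le1$. Run DDIM with the ideal denoiser from $t=e$ to $t=1$, using equal steps $h$ and margins of length one in $\tau$. For $h$ below an absolute constant,*
$$\bar K\asymp h\,d\,v^2,\qquad \mathrm{Err}\asymp\min\big(1,\sqrt{\bar Kh}\big).$$

As $v\to0$, the ratio $\mathrm{Err}/\bar K$ diverges. The missing factor $h$ is a property of the schedule alone. We now define its general counterpart.

Fix $B\ge2$. Let $r_k$ be the largest integer $r\ge1$ for which the steps $h_{k-r},\dots,h_{k+r}$ exist, are within a factor $B$ of one another, and sum to at most $1$. Put $r_k=0$ if there is none. The *roughness* of the schedule is
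$$R=\sum_{k\in\text{run}}r_k^{-2}\in(0,\infty].$$
In Proposition 3.1, $R\asymp h$.

Subdivision in $\log t$ makes $R$ small. Take $n$ coarse steps of length at most $1$, with neighbors within a factor $B$. Split each into $m\ge3$ equal parts, and use the first and last coarse steps as margins. Then $r_k\ge\lfloor(m-1)/2\rfloor$, so $R=O(n/m)$.

### 3.2 Bounding the Discretization Errors

For a learned denoiser, let $E_i=(\hat D-D)(\cdot,1/\rho_i)$ and
$$\varepsilon_i^2=\mathbb E_{p_{1/\rho_i}}\big[\rho_i^2|E_i|^2+\|\nabla E_i\|_F^2\big],\qquad \mathcal E=\sum_{i<n}h_{k(i)}(\varepsilon_i+\varepsilon_i^2).$$

**Theorem 3.2** (Deterministic solvers, proof in App. A.5). *There are $c,C>0$, depending only on $A,B,P$, with the following property. Let $\mathbb E|X|^2<\infty$ and $R\le c$. Suppose each $E_i$ is $C^1$ with $h_{k(i)}\sup\|\nabla E_i\|_{\rm op}\le c$. Then every $(P,A)$-solver satisfies*
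$$\mathrm{Err}\le C\big(\bar K+\sqrt{\bar KR}+\mathcal E\big).$$
*In particular, with the ideal denoiser, every schedule satisfies*
$$\mathrm{Err}\le C(\bar K+R).$$

Next consider the first-order solvers with noise parameter $\lambda\in[0,1]$:
$$x_{k+1}=\hat D(x_k,t_k)+e^{-(1+\lambda^2)h_k}\big(x_k-\hat D(x_k,t_k)\big)+t_{k+1}\sqrt{1-e^{-2\lambda^2h_k}}\,Z_k .\tag{2}$$
Here the $Z_k$ are independent standard Gaussians. The choice $\lambda=0$ is DDIM, and $\lambda=1$ is Stochastic DDIM.

**Theorem 3.3** (First-order solvers, proof in App. A.4). *There are $c,C>0$, depending only on $B$, such that if $\mathbb E|X|^2<\infty$ and $R\le c$, then (2) satisfies*
$$\mathrm{Err}\le C\big(\bar K+\sqrt{\bar KR}\big)+\frac C\lambda\Big(\sum_{k\in\text{run}}\frac{h_k}{t_k^2}\,\mathbb E_{p_{t_k}}|\hat D-D|^2\Big)^{1/2}.$$
*The last term is absent when $\hat D=D$, including at $\lambda=0$.*

Both theorems can be stated with the original AYS objective. They remain true with $\bar K$ replaced by
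$$\mathrm{KLUB}(t_0,t_2,t_4,\dots)+\mathrm{KLUB}(t_1,t_3,t_5,\dots),$$
as shown in App. A.4.

**Why the bound is linear.** Write $Y=\rho X+Z$. The vector $Y+\Delta X$ has exactly the desired law at level $\rho+\Delta$, while DDIM outputs $Y+\Delta\,\mathbb E[X\mid Y]$. Comparing them directly by Jensen's inequality costs the whole denoising error $M$, but the KLUB records only its decrements.

We therefore pass through $Y+\Delta V$, where $V$ is the denoiser at a somewhat lower noise level. Given $Y$, replacing $\mathbb E[X\mid Y]$ by $V$ costs $\Delta^2$ times a decrement of $M$, suitably scaled. Given the cleaner observation, replacing $V$ by $X$ amounts to revealing $X$ at an SNR proportional to $\Delta^2$. That has KL cost of order $\Delta^4$, hence TV cost of order $\Delta^2$. The roughness measures how far we can look ahead while still charging the cost to comparable steps.

### 3.3 Practical Considerations of Schedule Design

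**Corollary 3.4** (Proof in App. A.6). *Let $\mathbb E|X|^2<\infty$, and use the ideal denoiser with any $(P,A)$-solver or any solver (2). Constants depend only on $P,A$.*

*(a) Take a coarse schedule covering $[t_{\min}/e,\,e\,t_{\max}]$, with step lengths $\ell_i\le1$ and endpoint costs $K_i$. For every $N$, these numbers determine an explicit schedule, the same for all solvers, whose run has $N$ steps and*
$$\mathrm{Err}\le\frac CN\Big(\sum_i\Big[\sqrt{K_i}+\log\frac e{\ell_i}\Big]\Big)^2 .$$

*(b) With $N$ equal steps in $\log t$ and $L=\log(t_{\max}/t_{\min})$,*
$$\mathrm{Err}\le \frac{CL}{N}\big(I(X;x_{t_{\min}/e})+L\big).$$

The schedule in (a) gives coarse interval $i$ a share of steps proportional to $1+\sqrt{K_i}$, and then smooths the transitions between intervals. In (b), the mutual information is at most the entropy of $X$ for discrete data. It is always at most $\frac d2\log\big(1+e^2\mathbb E|X|^2/(d\,t_{\min}^2)\big)$. Thus both entropy-based and nearly linear dimension bounds hold for the whole class.

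## 4 Related Work

**Stochastic solvers.** The KLUB builds on the Girsanov analysis of Chen et al. (2023). Benton et al. (2024), Reeves and Pfister (2025) and Aghapour et al. (2026) connect this error to the denoising curve. The closest work is Wainwright (2026). He bounds the KL error of Stochastic DDIM by a sum equivalent to $\bar K$ for bounded steps, and derives a square-root allocation of steps to blocks. Corollary 3.4(a) uses that allocation, adds smoothing, extends the guarantee to deterministic solvers, and improves its TV rate from $N^{-1/2}$ to $N^{-1}$.

Rates of order $1/N$ in TV were proved for stochastic solvers in terms of dimension or smoothness by Li and Yan (2025) and Jiao et al. (2025). Aghapour and Bayraktar (2026) give rate-distortion bounds in TV. Our treatment of denoiser error in Theorem 3.3 follows the killed-chain arguments of Li and Yan and of Aghapour and Bayraktar.

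**Deterministic solvers.** Li et al. (2024) prove a TV rate of $\tilde O(d/N)$, and Liang et al. (2025) replace $d$ by an intrinsic dimension. From this line of work we take the idea of following a density ratio along trajectories. Li et al. also show that $L^2$ accuracy of the denoiser alone does not suffice. Huang et al. (2024) analyze Runge–Kutta methods under derivative bounds. We know of no earlier bound for a deterministic solver in terms of the KLUB.

**Purpose-built samplers.** Li et al. (2025), Gatmiry et al. (2026) and Chen et al. (2026) obtain faster rates by designing new algorithms. The last of these reaches $\tilde O(\sqrt d)$ evaluations, with steps adapted to the Frobenius norm of the posterior covariance. Our question is what a given schedule guarantees for the solvers already in use.

## 5 Tightness

Proposition 3.1 shows that the term $\sqrt{\bar KR}$ is attained. The other term is attained as well, in a regime where it is arbitrarily larger.

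**Theorem 5.1** (Proof in App. A.7). *Let $X$ be uniform on the standard basis of $\mathbb R^d$, with $d$ large enough. There is a sequence of schedules with steps in $\{h/2,h\}$ and $h\to0$ along which DDIM with the ideal denoiser satisfies*
$$\mathrm{Err}\asymp\bar K\asymp h\log d,\qquad R=O(h),$$
*with absolute constants.*

## 6 Conclusions and Future Work

On regular schedules, the objective derived for Stochastic DDIM controls the output of deterministic, multistage and multistep solvers, and it does so linearly.

The result has limits. It is an upper bound, so the minimizer of the KLUB need not minimize the true error. Its constants are too large to certify ten-step sampling. It gives higher-order solvers the same guarantee as DDIM, without quantifying their advantage. Guidance, stochastic multistep solvers and noise-prediction multistep solvers remain to be treated.

## A Theoretical Details

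### A.1 Notation and the Local Budget

Let $\pi_\rho$ be the density of $Y_\rho=\rho X+Z$. Put $\psi_\rho=\log\pi_\rho$ and $m_\rho(y)=\mathbb E[X\mid Y_\rho=y]$. These functions are smooth, and differentiating the Gaussian kernel gives
$$u_\rho:=-\nabla\psi_\rho=y-\rho m_\rho,\qquad \nabla m_\rho=\rho\operatorname{Cov}(X\mid Y_\rho=y)\succeq0 .$$
We often drop the subscript, and write $\pi',\psi',m',u'$ for level $\rho'$. By sufficiency, two observations with independent noises at SNRs $\gamma$ and $\delta$ are equivalent to one at SNR $\gamma+\delta$.

**Lemma A.1.** *Let $Y=Y_\rho$, $\gamma=\rho^2$ and $\delta\ge0$, and let $Z'$ be an independent standard Gaussian. Put*
$$k_\delta(y)=\mathrm{KL}\big(\mathrm{Law}(\sqrt\delta(X-m(y))+Z'\mid Y=y)\,\big\|\,\mathcal N(0,I)\big),$$
*and let $\mu_j$ be the eigenvalues of $\delta\operatorname{Cov}(X\mid Y)$. Then both $2\,\mathbb Ek_\delta(Y)$ and $\mathbb E\sum_j\mu_j^2/(1+\mu_j)$ are at most $\delta\,(M(\gamma)-M(\gamma+\delta))$.*

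*Proof.* Let $W=\sqrt\delta X+Z'$. The chain rule for KL and the I-MMSE identity give
$$\mathbb Ek_\delta=\tfrac\delta2M(\gamma)-I(X;W\mid Y)=\tfrac12\int_\gamma^{\gamma+\delta}(M(\gamma)-M(g))\,dg .$$
This proves the first bound. Given $Y$, the best affine estimate of $X$ from $W$ has error $\delta^{-1}\sum_j\mu_j/(1+\mu_j)$. Its expectation is at least $M(\gamma+\delta)$. Subtracting from $M(\gamma)=\delta^{-1}\mathbb E\sum_j\mu_j$ proves the second. ∎

Replacing $\sqrt\delta$ by $-\sqrt\delta$ does not change $k_\delta$. We will use the elementary inequalities
$$\mu-\log(1+\mu)\le\frac{\mu^2}{1+\mu},\qquad \min\Big(1,\sum_j\mu_j^2\Big)\le2\sum_j\frac{\mu_j^2}{1+\mu_j}.\tag{3}$$

Let $\nu$ be the measure $-\gamma\,dM(\gamma)$, written in the variable $\tau=\frac12\log\gamma$. For $h_k\le1$,
$$K_k\asymp h_k\,\nu[\tau_k,\tau_{k+1}].\tag{4}$$

Fix a position $\tau$, a step scale $\theta>0$ and a look-ahead $s$ with $100\,\theta\le s\le1/20$. Define
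$$\kappa=\frac{\theta^2}s\,\nu[\tau-s,\tau+s],\qquad b=\theta\,\nu[\tau-10\theta,\tau+10\theta]+\kappa+\frac\theta s\sqrt\kappa .$$
We call $b$ the *budget*. A function $f\ge0$ is *small at level $\rho$* if $\mathbb E_{\pi_\rho}\min(1,f)\lesssim b$. A sum of boundedly many small functions is small.

In Apps. A.2 and A.3 all constants are absolute. There we take $\tau=0$, which is achieved by replacing $X$ with $e^\tau X$. For $\rho\in[e^{-2\theta},e^{2\theta}]$ and $\delta\le5\theta$, the bound in Lemma A.1 is then $O(b)$.

### A.2 One Step of DDIM

For levels $\rho,\rho'\in[e^{-2\theta},e^{2\theta}]$ and points $y,y'$, put
$$\Delta=\rho'-\rho,\qquad w=y'-y-\Delta\,m(y).$$
Thus $w$ is the deviation of $y'$ from the DDIM step. The next lemma allows either sign of $\Delta$.

**Lemma A.2.** *There are a probability density $q$ with $\mathrm{TV}(q,\pi')\lesssim b$ and a function $\alpha\ge0$ with $\mathbb E_\pi\alpha\lesssim b$ such that, for all $y,y'$,*
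$$\log q(y')-\psi(y)\ge-u(y)\cdot w-\Delta\operatorname{div}m(y)-|w|^2/\theta-\alpha(y).\tag{5}$$
*Moreover $\psi'\ge\log q-\beta$, where $\beta$ is small at level $\rho'$.*

*Proof.* For $\sigma\in[s/4,s/2]$, split the noise as
$$U=\rho X+\sqrt{1-\sigma}\,Z_1,\qquad Y=U+\sqrt\sigma Z_2 .$$
Then $U$ has SNR $\gamma_\sigma=\rho^2/(1-\sigma)$. Let $V=\mathbb E[X\mid U]$, and let $q$ be the density of $Y+\Delta V$.

*Comparing $q$ with $\pi'$.* The vector $Y+\Delta X$ has density $\pi'$ and equals
$$U+\Delta V+\sqrt\sigma\Big(\frac\Delta{\sqrt\sigma}(X-V)+Z_2\Big).$$
Apply Lemma A.1 to the observation $U$, with $\delta=\Delta^2/\sigma\le\delta_0:=100\,\theta^2/s$. By data processing,
$$\mathrm{KL}(\pi'\|q)\le\tfrac{\delta_0}2\big(M(\gamma_\sigma)-M(\gamma_\sigma+\delta_0)\big).$$
As $\sigma$ varies, $\gamma_\sigma$ sweeps an interval $[g_1,g_2]$ of length $\gtrsim s$, and $g_2+\delta_0\le e^s$. Also
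$$\int_{g_1}^{g_2}\big(M(g)-M(g+\delta_0)\big)\,dg\le\delta_0\big(M(g_1)-M(g_2+\delta_0)\big)\lesssim\delta_0\,\nu[-s,s].$$
Hence some $\sigma$ gives $\mathrm{KL}(\pi'\|q)\lesssim\delta_0^2\,\nu[-s,s]/s\asymp(\theta/s)^2\kappa$. Fix this $\sigma$. Pinsker's inequality gives $\mathrm{TV}(q,\pi')\lesssim b$. The function $\beta=\log_+(q/\pi')$ satisfies $\mathbb E_{\pi'}\beta\le\int(q-\pi')_+\lesssim b$.

*Proof of (5).* Let $\mathbb E_y$ denote conditioning on $Y=y$. We have $m(y)=\mathbb E_yV$. Differentiating the kernel of variance $\sigma$ gives
$$u(y)=\frac{\mathbb E_y[y-U]}\sigma,\qquad \operatorname{div}m(y)=\frac{\mathbb E_y[(U-y)\cdot(V-m(y))]}\sigma .$$
Put $\xi=w-\Delta(V-m(y))$, so that $y'-U-\Delta V=(y-U)+\xi$. Then
$$\frac{q(y')}{\pi(y)}=\mathbb E_y\exp\Big(-\frac{(y-U)\cdot\xi}\sigma-\frac{|\xi|^2}{2\sigma}\Big).$$
Jensen's inequality and $2\sigma\ge\theta$ give (5), with $\alpha(y)=\Delta^2\,\mathbb E_y|V-m(y)|^2/(2\sigma)$. Finally,
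$$\mathbb E_\pi\alpha=\frac{\Delta^2}{2\sigma}\big(M(\rho^2)-M(\gamma_\sigma)\big)\lesssim\kappa.\qquad∎$$

**Lemma A.3.** *Let $\Delta\ge0$ and $T(y)=y+\Delta m(y)$. Then $|Ty-T\tilde y|\ge|y-\tilde y|$ and $\mathrm{TV}(T_\#\pi,\pi')\lesssim b$. Moreover, for a function $\alpha^*$ small at level $\rho$,*
$$\psi'(Ty)-\psi(y)\le-\Delta\operatorname{div}m(y)+\alpha^*(y).\tag{6}$$

*Proof.* The Jacobian $\nabla T$ is symmetric and at least $I$. So $T$ is a diffeomorphism that does not decrease distances. Put
$$\chi=\Delta\operatorname{div}m-\log\det\nabla T\ge0 .$$
Lemma A.1 with $\delta=\Delta\rho$, together with (3), gives $\mathbb E_\pi\chi\lesssim b$.

By (5) with $w=0$, the ratio $L=q(Ty)\det\nabla T/\pi(y)$ is at least $e^{-\alpha-\chi}$. Hence $\mathrm{TV}(T_\#\pi,q)=\mathbb E_\pi(1-L)_+\lesssim b$, and the TV claim follows.

Let $L'$ be the same ratio with $\pi'$ in place of $q$. Then (6) holds with $\alpha^*=\chi+\log_+L'$, and
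$$\mathbb E_\pi\log_+L'\le\mathbb E_\pi(L'-1)_+=\mathrm{TV}(T_\#\pi,\pi').\qquad∎$$

### A.3 Comparing Two Denoiser Evaluations

Higher-order solvers use differences of denoiser values. We need to control both their size and their effect on volume.

**Lemma A.4.** *Let $\rho,\rho'\in[e^{-\theta},e^\theta]$. There are functions $f\ge\theta^2\|\nabla m\|_F^2$ and $f'\ge\theta^2\|\nabla m'\|_F^2$, small at levels $\rho$ and $\rho'$ respectively, with the following property. Put $F=f(y)+f'(y')$ and $g=m'(y')-m(y)$. If $F\le1/4$ and $|w|^2\le\theta$, then:*

1. $\theta|g|^2\le F$.
2. *If $\rho=\rho'$, then $\theta|g|\le4\sqrt F\,|y'-y|$.*
3. *The quantity $\Gamma=\operatorname{div}m'(y')-\operatorname{div}m(y)-u'(y')\cdot g$ satisfies $\theta|\Gamma|\lesssim F+|w|^2/\theta$.*

*Proof.* We define $f$ and $f'$ as the sums of the small functions of $y$ and of $y'$ that occur below. The two Jacobian terms are small by Lemma A.1 and (3).

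*Part 1.* We add noise to both points and show that the resulting laws overlap. Let $\rho_-=e^{-2\theta}$ and $\zeta=\rho_-/\rho'$, so that $\zeta^2/(1-\zeta^2)\le1/(2\theta)$. Define
$$Y=\rho X+Z,\qquad Y'=Y+\Delta X,\qquad Y_-=\zeta Y'+\sqrt{1-\zeta^2}\,Z'.$$
These are observations at levels $\rho,\rho',\rho_-$. The pair $(Y,Y_-)$ has total SNR $\rho^2+\delta$, where $\delta=\zeta^2\Delta^2/(1-\zeta^2)\le5\theta$.

Let $\mathsf P$ be the law of $Y_-$ given $Y=y$. Let $\mathsf P'=\mathcal N(\zeta y',(1-\zeta^2)I)$ be its law given $Y'=y'$. The mean of $\mathsf P$ is $\zeta(y'-w)$, so
$$\mathrm{KL}(\mathsf P\|\mathsf P')=k_\delta(y)+\frac{\zeta^2|w|^2}{2(1-\zeta^2)}\le\frac12$$
once $k_\delta$ is included in $f$. By Pinsker's inequality, $\min(\mathsf P,\mathsf P')$ has mass at least $1/2$.

Write $m_-=m_{\rho_-}$, and put
$$\omega(y)=\theta\,\mathbb E_{\mathsf P}|m_--m(y)|^2,\qquad\omega'(y')=\theta\,\mathbb E_{\mathsf P'}|m_--m'(y')|^2 .$$
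Integrating $|g|^2\le2|m_--m(y)|^2+2|m_--m'(y')|^2$ against $\min(\mathsf P,\mathsf P')$ gives $\theta|g|^2\le4\omega+4\omega'$.

Both functions are small. First, $\mathbb E_{\pi'}\omega'=\theta(M(\rho_-^2)-M(\rho'^2))\lesssim b$. Second, comparing $m(Y)$ and $m_-(Y_-)$ with $\mathbb E[X\mid Y,Y_-]$ gives $\mathbb E_\pi\omega\le4\theta(M(\rho_-^2)-M(\rho^2+\delta))\lesssim b$. Include $4\omega$ in $f$ and $4\omega'$ in $f'$.

*Part 2.* Here $w=y'-y$, and we may assume $g\ne0$. Let $\Pi,\Pi'$ be the posteriors of $X$ at $y,y'$. They are exponential tilts of one another, so
$$J:=\mathrm{KL}(\Pi\|\Pi')+\mathrm{KL}(\Pi'\|\Pi)=\rho\,w\cdot g .$$
Part 1 gives $J\le1$. Also $\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2\le J/2$, since this integral is at most either divergence.

Let $\bar m$ be the midpoint of the two posterior means, and let $\phi(x)=(x-\bar m)\cdot g/|g|$. Then $|g|=\int\phi\,(d\Pi'-d\Pi)$. By Cauchy–Schwarz,
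$$|g|^2\le J\big(\mathbb E_\Pi\phi^2+\mathbb E_{\Pi'}\phi^2\big)\le \frac J\rho\big(\|\nabla m(y)\|_F+\|\nabla m(y')\|_F\big)+\frac J2|g|^2 .$$
Absorbing the last term gives $|g|\le2|w|\big(\|\nabla m(y)\|_F+\|\nabla m(y')\|_F\big)$, as required.

*Part 3.* We compare both points with a third one. Let
$$\rho''=e^{2\theta},\qquad\Delta'=\rho''-\rho'\in[\theta,4\theta],\qquad y''=y+(\Delta+\Delta')\,m(y).$$
The deviation of $y''$ from the DDIM step out of $y'$ is $-w-\Delta'g$. By Lemma A.3, a function small at level $\rho''$, evaluated at $y''$, is a function of $y$ that is small at level $\rho$.

Write $G=F+|w|^2/\theta$, $u=u(y)$ and $u'=u'(y')$. Two applications of Lemma A.2 and one of (6), with Part 1, give
$$\begin{aligned}\psi'(y')-\psi(y)&\ge-u\cdot w-\Delta\operatorname{div}m(y)-O(G),\\ \psi''(y'')-\psi'(y')&\ge u'\cdot(w+\Delta'g)-\Delta'\operatorname{div}m'(y')-O(G),\\ \psi(y)-\psi''(y'')&\ge(\Delta+\Delta')\operatorname{div}m(y)-O(G).\end{aligned}$$
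Adding them yields $\Delta'\Gamma\ge(u'-u)\cdot w-O(G)$. The definition of $u$ gives the identity
$$u'-u=w-\rho'g .\tag{7}$$
So $|(u'-u)\cdot w|\lesssim G$, and $\theta\Gamma\ge-O(G)$.

Now exchange the two points. The deviation becomes $-w+\Delta g$, whose squared norm is $O(\theta G)$, and $\Gamma$ becomes $-\Gamma-(u'-u)\cdot g$. By (7), $\theta|(u'-u)\cdot g|\lesssim G$. The same three inequalities therefore give $\theta\Gamma\le O(G)$. ∎

At a general position $\tau$, Lemma A.4 holds with $g$, $\Gamma$, $\nabla m$ and $\nabla m'$ multiplied by $e^\tau$. Formulas (5)–(7) are unchanged.

### A.4 Summing the Budgets, and Proof of Theorem 3.3

Since $R\le c$, every step of the run has $r_k\ge c^{-1/2}$. Put
$$\theta_k=2h_k,\qquad s_k=\frac{r_kh_k}{10B}.$$
The definition of $r_k$ gives $(2r_k+1)h_k/B\le1$. So $100\,\theta_k\le s_k\le1/20$ when $c$ is small. Let $b_k$ be the supremum of the budget at $(\tau,\theta_k,s_k)$ over $\tau\in[\tau_k,\tau_{k+1}]$.

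**Lemma A.5.** *$\sum_{k\in\text{run}}b_k\lesssim\bar K+\sqrt{\bar KR}$, with a constant depending only on $B$.*

*Proof.* The interval $[\tau-10\theta_k,\tau+10\theta_k]$ is covered by the steps with $|j-k|\le21B$. By (4), the first terms of the budgets sum to $O(\bar K)$.

The interval $[\tau-s_k,\tau+s_k]$ is covered by the steps with $|j-k|\le r_k/2$. Hence
$$\kappa_k\lesssim\frac1{r_k}\sum_{|j-k|\le r_k/2}K_j .$$
A subwindow of an admissible window is admissible, so $|r_j-r_k|\le|j-k|$. Thus $|j-k|\le r_k/2$ implies $\frac23r_j\le r_k\le2r_j$. For fixed $j$ there are at most $2r_j+1$ such $k$, and their weights $1/r_k$ sum to at most $5$.

So $\sum_k\kappa_k\lesssim\bar K$. Finally, $\theta_k/s_k=20B/r_k$, and Cauchy–Schwarz bounds the sum of the last terms by $O(\sqrt{\bar KR})$. ∎

Only steps $j$ with $|j-k|\le r_k/2$ for some $k$ in the run were used. For these, step $j+1$ exists and has comparable length. The KLUB of the double step from $t_j$ to $t_{j+2}$ is therefore at least
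$$\tfrac12(\gamma_{j+2}-\gamma_{j+1})\big(M(\gamma_j)-M(\gamma_{j+1})\big)\gtrsim K_j .$$
This proves the remark after Theorem 3.3.

**Proof of Theorem 3.3.** With the ideal denoiser, (2) is a DDIM step of length $(1+\lambda^2)h_k\le\theta_k$, followed by exact forward noising to $t_{k+1}$. Let $\tilde p_{k+1}$ be the law it produces from $p_{t_k}$. By Lemma A.3, $\mathrm{TV}(\tilde p_{k+1},p_{t_{k+1}})\lesssim b_k$. The triangle inequality and Lemma A.5 prove the case $\hat D=D$.

Now let $\lambda>0$. After step $k$, let the chain survive with probability $\min(1,p_{t_{k+1}}/\tilde p_{k+1})$, evaluated at its current point. By induction, the surviving part of the ideal chain has density at most $p_{t_k}$ at each time. It loses total mass $O(\sum_k b_k)$.

Apply the same survival rule to the learned chain. The two Gaussian transition kernels at a point have KL divergence $O\big(h_k|\hat D-D|^2/(\lambda t_k)^2\big)$. By the chain rule and the density bound, the divergence from the ideal killed path law to the learned one is
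$$O\Big(\lambda^{-2}\sum_kh_kt_k^{-2}\,\mathbb E_{p_{t_k}}|\hat D-D|^2\Big).$$
The actual output law dominates the surviving part of the learned chain. So $\mathrm{Err}$ is at most the mass lost by the ideal chain plus the TV distance between the killed path laws. Pinsker's inequality finishes the proof. ∎

### A.5 Proof of Theorem 3.2

Constants now depend on $A,B,P$, but not on $c$ or the small constant $c_0$ below. Subscripts on $\pi,\psi,m,u$ refer to the levels $\rho_i$, and $e_i(y)=E_i(y/\rho_i)$.

For update $i$, apply Lemmas A.2 and A.4 to $(\rho_i,\rho_{i+1})$, and Lemma A.4 also to $(\rho_i,\rho_i)$. In each case use the parameters $(\log\rho_i,\theta_{k(i)},s_{k(i)})$. Let $q_{i+1}$ be the density from Lemma A.2. For small $c$, any $2P+2$ consecutive updates have comparable step scales and levels. Inside estimates we write $\theta,\rho$ for any of them.

Let $F_i$ be the sum of all the resulting functions $\alpha,\beta,f,f'$ attached to index $i$. For $i<n$, add
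$$\theta\rho^2|e_i|^2+\theta^2\rho^2\|\nabla e_i\|_F^2+\theta\rho\,|\operatorname{div}e_i-u_i\cdot e_i| .$$
For a smooth compactly supported field $e$, integration by parts and $\nabla u\preceq I$ give
$$\mathbb E_\pi(\operatorname{div}e-u\cdot e)^2=\mathbb E_\pi\big[\operatorname{tr}((\nabla e)^2)+e^\top(\nabla u)e\big]\le\mathbb E_\pi\big[\|\nabla e\|_F^2+|e|^2\big].$$
The inequality extends to $C^1$ fields by cutoff, mollification and Fatou's lemma. So Lemma A.5 gives
$$\sum_i\mathbb E_{\pi_i}\min(1,F_i)+\sum_{i\ge1}\mathrm{TV}(q_i,\pi_i)\lesssim\mathcal B:=\bar K+\sqrt{\bar KR}+\mathcal E.\tag{8}$$

Each $y_i$ is a $C^1$ function of $y_0$. From now on, a function with index $j$ is evaluated at $y_j$, and terms with negative indices are omitted. Define
$$S_i=\sum_{j\le i}F_j,\qquad\Phi_j=\sum_{l=j-2P}^jF_l,\qquad\Omega_i=\{y_0:S_i\le c_0\}.$$
In Steps 1–3, fix $i<n$ and $y_0\in\Omega_i$.

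**Step 1: the solver stays close to DDIM.** Put $g_j=m_{j+1}-m_j$ and
$$w_j=y_{j+1}-y_j-\Delta_jm_j=\sum_la_{jl}(m_{j-l}+e_{j-l}-m_j).$$
We claim that
$$\frac{|w_j|^2}\theta\lesssim\sum_{l=j-P}^jF_l\quad(j\le i),\qquad\theta\rho^2|g_j|^2\lesssim F_j+F_{j+1}\quad(j<i).\tag{9}$$
We argue by induction. The bounds on $g_l$ for $l<j$ give the bound on $w_j$. For small $c_0$ this implies $|w_j|^2\le\theta_{k(j)}$, so Lemma A.4(1) gives the bound on $g_j$. The conclusion of that lemma does not involve $w_j$, so the constants do not grow.

For $j-P\le l<j\le i$, identity (7), the bounds (9) and Lemma A.4(3) give
$$\theta|u_{l+1}-u_l|^2\lesssim\Phi_j,\qquad\theta\rho\,|\operatorname{div}m_{l+1}-\operatorname{div}m_l-u_{l+1}\cdot g_l|\lesssim\Phi_j .$$
Replacing $u_{l+1}$ by $u_j$ in the second bound costs $\theta\rho|u_j-u_{l+1}||g_l|\lesssim\Phi_j$. The same replacement can be made in $\theta\rho|\operatorname{div}e_l-u_l\cdot e_l|$. Telescoping gives, for $0\le l\le\min(P,j)$,
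$$\theta\rho\,\big|\operatorname{div}(m_{j-l}+e_{j-l})-\operatorname{div}m_j-u_j\cdot(m_{j-l}+e_{j-l}-m_j)\big|\lesssim\Phi_j .$$
Summing with the weights $a_{jl}$,
$$\sum_la_{jl}\operatorname{div}(m_{j-l}+e_{j-l})=\Delta_j\operatorname{div}m_j+u_j\cdot w_j+O(\Phi_j).\tag{10}$$

**Step 2: the density ratio.** Let $J_j=\partial y_j/\partial y_0$. Differentiating (1) gives $J_{j+1}=(I+Q_j)J_j$, where
$$Q_j=\sum_la_{jl}\,\nabla(m_{j-l}+e_{j-l})\,J_{j-l}J_j^{-1}.$$
If all earlier $Q$'s have Frobenius norm at most $1/2$, then $J_j$ is invertible and $\|J_{j-l}J_j^{-1}\|_{\rm op}\le2^P$. So by induction, for small $c_0$ and all $j\le i$,
$$\|Q_j\|_F^2\lesssim\sum_{l=j-P}^jF_l,\qquad\|Q_j\|_F\le\tfrac12 .$$
It follows that $\|J_{j-l}J_j^{-1}-I\|_F\lesssim\sqrt{\Phi_j}$. Hence $\operatorname{tr}Q_j$ equals the left side of (10), up to $O(\Phi_j)$. The power series of the logarithm gives $\log\det(I+Q_j)\ge\operatorname{tr}Q_j-\|Q_j\|_F^2$.

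Add this inequality to (5). By (10), the leading terms cancel, leaving
$$\log q_{j+1}-\psi_j+\log\det(I+Q_j)\ge-O(\Phi_j).$$
Sum over $j\le i$, using $\psi_j\ge\log q_j-F_j$ for $1\le j\le i$. For a constant $C_1\ge1$,
$$\pi_0(y_0)\le e^{C_1S_i}\,q_{i+1}(y_{i+1})\det J_{i+1}\qquad\text{on }\Omega_i.\tag{11}$$

**Step 3: the map $y_0\mapsto y_{i+1}$ is injective on $\Omega_i$.** Take two trajectories starting in $\Omega_i$, and let $d_j$ be their distance at index $j$. We show by induction that $d_{j+1}\ge d_j/2$ for $j\le i$.

A DDIM step does not decrease distances, so (9) gives $d_{j+1}\ge d_j-C_2\sqrt{c_0\theta}$. This suffices if $d_j\ge2C_2\sqrt{c_0\theta}$.

Otherwise the induction hypothesis gives $d_{j-l}\le2^Pd_j\lesssim\sqrt{c_0\theta}$ for $l\le P$. For small $c_0$, Lemma A.4(2) applies at each of these indices. Together with (1) and the Lipschitz condition on the errors, it gives
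$$d_{j+1}\ge d_j-O(\sqrt{c_0}+c)\max_{l\le P}d_{j-l}\ge d_j/2,$$
provided $c_0$ and $c$ are small.

**Step 4: conclusion.** By (11), Step 3 and change of variables, the law of $y_{i+1}$ restricted to $\Omega_i$ has density at most $e^{C_1c_0}q_{i+1}$. Therefore
$$\mathbb E\big[\min(1,F_{i+1})\mathbf 1_{\Omega_i}\big]\lesssim\mathbb E_{\pi_{i+1}}\min(1,F_{i+1})+\mathrm{TV}(q_{i+1},\pi_{i+1}).$$
Put $\Omega_{-1}=\mathbb R^d$. Considering the first index at which $S_i$ exceeds $c_0$ shows that
$$\min(S_n,c_0)\le\sum_{i=0}^n\min(1,F_i)\mathbf 1_{\Omega_{i-1}} .$$
So (8) gives $\mathbb E\min(S_n,c_0)\lesssim\mathcal B$.

By (11) and $q_n\le e^{F_n}\pi_n$, the solver maps the measure $\mathbf 1_{\Omega_n}e^{-C_1S_n}\pi_0$ to a measure dominated by $\pi_n$. That image is also dominated by the law of $y_n$. Hence
$$\mathrm{Err}\le1-\mathbb E\big[\mathbf 1_{\Omega_n}e^{-C_1S_n}\big]\lesssim\mathbb E\min(S_n,c_0)\lesssim\mathcal B .$$
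The last assertion of the theorem follows from $2\sqrt{\bar KR}\le\bar K+R$ when $R\le c$, and from $\mathrm{Err}\le1$ otherwise. ∎

### A.6 Proof of Corollary 3.4

Take $B=2$. It suffices to bound $\bar K+R$.

*(a)* Let $\Lambda\ge1$ be the sum in the statement, and let $I_i$ be the coarse intervals in the variable $\tau$. Define
$$\eta_i=\frac{\ell_i}{1+\sqrt{K_i}},\qquad\eta(\tau)=\min\Big(1,\ \min_i\big[\eta_i+\operatorname{dist}(\tau,I_i)\big]\Big).$$
Use the clock $z=\int d\tau/\eta$. The run has $z$-length
$$\Lambda_0\le\sum_i\Big(\ell_i+\frac{\ell_i}{\eta_i}+2\log\frac1{\eta_i}\Big)\lesssim\Lambda .$$
Take steps of equal $z$-length $\mu=\Lambda_0/N$, and continue them into the margins as far as the coarse schedule allows. If $\mu$ exceeds a small absolute constant, then $\Lambda^2/N\gtrsim1$ and there is nothing to prove.

Otherwise, note that $\eta\le1$ and that $\eta$ is $1$-Lipschitz, so $|d\log\eta/dz|\le1$. Each margin has $z$-length at least $1-\mu$. Thus $r_k\gtrsim1/\mu$ on the run, and $R\lesssim N\mu^2\lesssim\Lambda^2/N$. By (4), the new schedule has
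$$\bar K\lesssim\mu\int\eta\,d\nu\le\mu\sum_i\eta_i\,\nu(I_i)\lesssim\mu\sum_i\frac{K_i}{1+\sqrt{K_i}}\lesssim\frac{\Lambda^2}N .$$

*(b)* Let $h=L/N$, which we may again assume is small. Use margins of $\lfloor1/h\rfloor$ steps. Then $R\lesssim Nh^2=L^2/N$. If the schedule spans the SNRs $[\gamma_-,\gamma_+]$, integration by parts bounds its total $\nu$-mass by
$$\gamma_-M(\gamma_-)+\int_{\gamma_-}^{\gamma_+}M\le\int_0^{\gamma_+}M\le2I(X;x_{t_{\min}/e}).$$
By (4), $\bar K\lesssim h\,I(X;x_{t_{\min}/e})$. ∎

### A.7 The Two Examples

**Proof of Proposition 3.1.** Here $M(\gamma)=dv/(1+\gamma v)$, so $\bar K\asymp hdv^2$. Put $\vartheta_k=\arctan(t_k/\sqrt v)$. As computed by Sabour et al. (2024), each DDIM step multiplies the sample by $(t_kt_{k+1}+v)/(t_k^2+v)$. The output variance is therefore the correct variance times $\prod_k\cos^2(\vartheta_{k+1}-\vartheta_k)$.

Since $|\vartheta_{k+1}-\vartheta_k|\asymp h\sqrt v$, this product is $1-x$ with $x\asymp hv$. Finally, for $0\le x\le1/2$ (Devroye et al., 2018),
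$$\mathrm{TV}\big(\mathcal N(0,I_d),\mathcal N(0,(1-x)I_d)\big)\asymp\min(1,x\sqrt d).\qquad∎$$

**Proof of Theorem 5.1.** Let $H=\log d$, and run from SNR $H/2$ to SNR $8H$. The denoiser $m=\operatorname{softmax}(\rho y)$ is the vector of posterior probabilities. In this proof $m_j$ denotes its coordinates. Put
$$\sigma_k=\sum_jm_j^k,\qquad v_j=\log m_j+\gamma m_j,\qquad\Sigma=\gamma(\operatorname{diag}m-mm^\top).$$

*The local error.* Consider a DDIM step $T$ from $\rho$ to $(1+\theta)\rho$, and let $\xi=\rho(X-m)$. Dividing the Gaussian kernels gives
$$\frac{\pi'(Ty)\det\nabla T}{\pi(y)}=\det(I+\theta\Sigma)\,\mathbb E_y\exp\Big(\theta\,u\cdot\xi-\big(\theta+\tfrac{\theta^2}2\big)|\xi|^2\Big).$$
When $X$ is the $j$-th basis vector, $u\cdot\xi-|\xi|^2$ equals $v_j$ plus a constant independent of $j$. So the logarithm of this ratio is $\frac{\theta^2}2G+O(\theta^3)$, locally uniformly for fixed $d$, where
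$$G=\operatorname{Var}_m(v)-\operatorname{tr}\Sigma-\operatorname{tr}\Sigma^2=\operatorname{Var}_m(v)-\gamma(1-\sigma_2)-\gamma^2(\sigma_2-2\sigma_3+\sigma_2^2).$$

*The exact flow.* The ODE $dy/d\tau=\rho m$ has marginals $\pi_\rho$. Along it, with $\bar v=\sum_jm_jv_j$,
$$\dot m_j=m_j(v_j-\bar v),\qquad\dot v_j=(1+\gamma m_j)(v_j-\bar v)+2\gamma m_j .$$
For every probability vector, $\sum_jm_j|v_j|^k\lesssim H^k$ for $k\le3$. Hence $|\dot G|\lesssim H^3$. The entropy $\mathrm{Ent}(m)$ has derivative $-\operatorname{Cov}_m(\log m,v)$. This is nonpositive, because $v_j$ is an increasing function of $m_j$.

*A time at which $|G|$ is large.* The maximum of $d-1$ standard Gaussians is $(1+o(1))\sqrt{2H}$ in probability. Moreover, $\mathbb E\max_jm_j$ is the probability that the largest coordinate of $Y$ is the true one. So this expectation tends to $0$ at $\gamma_*=2H(1-10^{-4})$ and to $1$ at $8H$.

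Since $M=1-\mathbb E\sigma_2$, we get $M(\gamma_*)\to1$ and $M(8H)\to0$. By I-MMSE, at SNR $\gamma_*$,
$$\mathbb E\,\mathrm{Ent}(m)\le H-\tfrac12\gamma_*M(\gamma_*)=(10^{-4}+o(1))H .$$
Now use Markov's inequality, continuity and the monotonicity of the entropy. With probability at least $1/2$, the trajectory has a time with $\gamma\ge H$ at which
$$\max_jm_j=\tfrac1{10},\qquad\mathrm{Ent}(m)\le4\cdot10^{-4}H .$$
Splitting the coordinates at $m_j=d^{-2}$ gives, at that time and for large $d$,
$$\sum_jm_j\log^2m_j\le2H\,\mathrm{Ent}(m)+4H^2/d\le10^{-3}H^2 .$$
Also $\sigma_3\le\sigma_2/10$ and $\sigma_2\ge1/100$. Therefore
$$G\le2\cdot10^{-3}H^2+2\gamma^2\sigma_3-\gamma^2(\sigma_2-2\sigma_3)\le-4\cdot10^{-3}H^2 .$$

*The schedule.* Divide the run into equal blocks whose length is a sufficiently small constant times $1/H$. Since $|\dot G|\lesssim H^3$, with probability at least $1/2$ some block has $|\int_{\rm block}G\,d\tau|\gtrsim H$.

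Assign each block an independent uniform value $\omega\in\{1/2,1\}$. For each trajectory, conditioning on all values but one shows that
$$\mathbb E_\omega\Big|\int\omega G\,d\tau\Big|\ge\frac14\max_{\rm blocks}\Big|\int_{\rm block}G\,d\tau\Big| .$$
So some fixed assignment has $\mathbb E|\int\omega G\,d\tau|\gtrsim H$. Use steps $\omega h$, where $h$ divides the block length, and margins of $\lfloor1/h\rfloor$ steps of length $h$.

Let $L=\pi_n(y_n)\det J_n/\pi_0(y_0)$. The DDIM map is a diffeomorphism, so $\mathrm{Err}=\frac12\mathbb E|1-L|$. As $h\to0$, Euler's method converges to the flow, and $h^{-1}\log L\to\frac12\int\omega G\,d\tau$ pointwise. Fatou's lemma gives $\liminf\mathrm{Err}/h\gtrsim H$.

Finally, $R=O(h)$. As in App. A.6, $\bar K\lesssim hH$, because the mutual information is at most $H$. The drop of $M$ from nearly $1$ to nearly $0$ gives $\bar K\gtrsim hH$. Theorem 3.2 supplies the matching upper bound on $\mathrm{Err}$. ∎
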